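\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\MS}{\mathbb{M}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\A}{\boldsymbol{A}}
\newcommand{\B}{\boldsymbol{B}}
\newcommand{\D}{\boldsymbol{D}}
\newcommand{\E}{\boldsymbol{E}}
\newcommand{\I}{\boldsymbol{I}}
\newcommand{\T}{\boldsymbol{T}}
\newcommand{\W}{\boldsymbol{W}}
\newcommand{\bH}{\boldsymbol{H}}
\newcommand{\bP}{\boldsymbol{P}}
\newcommand{\bR}{\boldsymbol{R}}
\newcommand{\bS}{\boldsymbol{S}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\w}{\boldsymbol{w}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\y}{\boldsymbol{y}}
\newcommand{\z}{\boldsymbol{z}}
\newcommand{\zero}{\boldsymbol{0}}
\DeclareMathOperator{\tr}{tr}
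\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\logm}{\mathbf{log}}
\DeclareMathOperator{\expm}{\mathbf{exp}}

\title{A Short Derivation of the Bayes Rule for Density Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A density matrix is a positive semidefinite matrix of trace one, and the
diagonal ones are the conventional probability vectors. Warmuth and Kuzmin
extended the Bayes rule to density matrices by means of the product
$\A\odot\B=\lim_m(\A^{1/m}\B^{1/m})^m$. They proved that their posterior is
the unique minimizer of a quantum relative entropy plus an expected log
loss. For singular matrices their proof rests on Kato's product formula.

We give a short, self-contained proof that covers all priors and
likelihoods, singular or not. The limit is evaluated by applying one
telescoping sum twice. The minimization then becomes the one behind the
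conventional Bayes rule, taken over pairs of eigenvectors. Neither Kato's
theorem, Lie's formula nor Klein's inequality is assumed.
\end{abstract}

\section{Introduction}

A conventional probability vector spreads one unit of weight over $n$ fixed
points. A density matrix $\W=\sum_i\omega_i\,\w_i\w_i^\top$ spreads it over
the \emph{dyads} $\w_i\w_i^\top$ of an orthonormal basis, and this basis is
free to vary. In the probability calculus of Warmuth and Kuzmin \cite{WK},
the prior is a density matrix $\D(\MS)$ and the data likelihood is a positive
semidefinite matrix $\D(\y|\MS)$. The posterior is the normalized product
$\D(\MS)\odot\D(\y|\MS)$, where
\begin{equation}\label{e:odot}
\A\odot\B:=\lim_{m\to\infty}\bigl(\A^{1/m}\B^{1/m}\bigr)^m .
\end{equation}
The theorem on which the calculus is founded \cite[Section 9.1]{WK}, first
derived by differentiation in \cite{W05}, says that this posterior is the
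unique solution of a minimum relative entropy problem. It is
Theorem~\ref{t:gen} below.

For invertible matrices the theorem is quickly proved from two classical
results. Lie's formula gives $\A\odot\B=\expm(\logm\A+\logm\B)$, and Klein's
inequality (non-negativity of the quantum relative entropy, with its
equality case) does the rest. The difficulty lies in the zero eigenvalues,
which occur as soon as the prior or the data rule out a direction. The
factors $\A^{1/m}$ and $\B^{1/m}$ then approach two projections that need not
commute, and even the existence of the limit \eqref{e:odot} requires an
argument. At this point \cite{WK} appeals to Kato's product formula for
unbounded operators \cite{Kato}.

In this paper we evaluate the limit directly. The candidate eigenvectors of
$\A\odot\B$ can be written down in advance. Each of them is an eigenvector of
$\A^{1/m}\B^{1/m}$ up to an error of order $1/m$, which is too large to be
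repeated $m$ times. A small shift of the vector, found by solving one linear
equation, lowers the error to order $1/m^2$, and then the errors can simply
be added up. The same eigenvectors reduce the matrix minimization to the
conventional one.

The closest earlier work concerns the limit. Hiai and Petz
\cite[Lemma 4.1]{HP} obtain the same matrix from the regularization
$\A+\varepsilon\I$, $\B+\varepsilon\I$, which is also the route taken in
\cite{MO}. Audenaert and Hiai \cite[Appendix B]{AH} and Hiai
\cite[Appendix A]{Hiai} prove the companion formula for operator means, using
convergent subsequences of eigenvectors and the Fr\'echet derivative of the
logarithm. Limits of the same type appear for Markov chains in M\"ohle's work
\cite{Mohle} and for the quantum Zeno effect in \cite{BFNPY,MW,MR}. The proof
in \cite{MW} uses contour integrals and Chernoff's lemma. The one in
\cite{MR} obtains the rate $O(1/m)$ from a count of binary sequences and a
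sharpened Chernoff lemma. Our proof needs none of these tools.

What we contribute is the short proof, and its individual devices are
borrowed. The telescoping sum comes from the textbook proof of Lie's formula
\cite{Bhatia}, and the contraction constant $q$ in Section~\ref{s:odot} comes
from the method of alternating projections. The shift is the first order
correction of degenerate perturbation theory (see \cite{FP} for the Zeno
setting), known to probabilists as a perturbed test function \cite{Kurtz}.
The weights on pairs of eigenvectors are those of Nussbaum and Szko\l a
\cite{NS}, and they underlie the usual proof of Klein's inequality \cite{NC}.

Section~\ref{s:facts} fixes the notation, Section~\ref{s:odot} evaluates the
product $\odot$, and Section~\ref{s:bayes} derives first the conventional and
then the generalized Bayes rule.

\section{Matrix Facts and Notation}\label{s:facts}

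All matrices are real and $n\times n$, and $\|\cdot\|$ denotes the Euclidean
norm or the induced operator norm.\footnote{Over the complex numbers, read
adjoints for transposes and $|c_{ij}|^2$ for $c_{ij}^2$. The proofs are
otherwise the same.} Let $\A=\sum_i\alpha_i\,\ba_i\ba_i^\top$ be the
eigendecomposition of a symmetric positive semidefinite matrix. The
projection onto its range, and its logarithm on that range, are
\[
\bP_{\A}=\sum_{\alpha_i>0}\ba_i\ba_i^\top,\qquad
\logm^+\!\A=\sum_{\alpha_i>0}(\log\alpha_i)\,\ba_i\ba_i^\top .
\]
Expanding $\alpha_i^t$ for each nonzero eigenvalue gives
\begin{equation}\label{e:taylor}
\A^t=\bP_{\A}+t\logm^+\!\A+O(t^2)\qquad(0<t\le1).
\end{equation}

As in \cite{WK}, for a density matrix $\W$ we set
$\tr(\W\logm\A)=\sum_i(\ba_i^\top\W\ba_i)\log\alpha_i$, where $\log0=-\infty$
and $0\log0=0$. Since $\ba_i^\top\W\ba_i=0$ iff $\W\ba_i=\zero$, this means
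\begin{equation}\label{e:trlog}
\tr(\W\logm\A)=
\begin{cases}
\tr(\W\logm^+\!\A)&\text{if }\range(\W)\subseteq\range(\A),\\
-\infty&\text{otherwise.}
\end{cases}
\end{equation}
The quantum relative entropy is
$\Delta(\W,\A)=\tr(\W\logm\W)-\tr(\W\logm\A)$.

Finally, any two matrices satisfy the telescoping identity
$\T^m-\bS^m=\sum_{j=0}^{m-1}\T^{m-1-j}(\T-\bS)\bS^j$. Therefore
\begin{equation}\label{e:tele}
\|\T^m\x-\bS^m\x\|\le\sum_{j=0}^{m-1}\|(\T-\bS)\bS^j\x\|
\qquad\text{whenever }\|\T\|\le1 .
\end{equation}

\section{Evaluating the Commutative Product}\label{s:odot}

In the conventional case a product of two non-negative vectors lives on the
intersection of their supports, and there the logarithms add. Accordingly,
for positive semidefinite $\A$ and $\B$ we put
\[
\V=\range(\A)\cap\range(\B),\qquad \bH=\logm^+\!\A+\logm^+\!\B .
\]
Diagonalizing the quadratic form of $\bH$ on $\V$ gives an orthonormal basis
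$\bu_1,\dots,\bu_k$ of $\V$ (empty if $\V=\{\zero\}$) and real numbers $h_i$
such that
\begin{equation}\label{e:basis}
\bv^\top\bH\bu_i=h_i\,\bv^\top\bu_i\qquad\text{for all }\bv\in\V .
\end{equation}

\begin{theorem}\label{t:odot}
For all symmetric positive semidefinite $\A$ and $\B$ the limit
\eqref{e:odot} exists, and
\[
\A\odot\B=\sum_{i=1}^k e^{h_i}\,\bu_i\bu_i^\top .
\]
\end{theorem}

\begin{proof}
Multiplying $\A$ and $\B$ by $c>0$ multiplies both $(\A^{1/m}\B^{1/m})^m$ and
the right-hand side by $c^2$. So we may assume $\|\A\|,\|\B\|\le1$, and then
all $h_i\le0$. Put $t=1/m$ and $\T=\A^t\B^t$. Then $\|\T\|\le1$, and by
\eqref{e:taylor}
\[
\T=\T_0+t\E+O(t^2),\quad\text{where}\quad
\T_0=\bP_{\A}\bP_{\B},\quad
\E=(\logm^+\!\A)\bP_{\B}+\bP_{\A}\logm^+\!\B .
\]
All implied constants depend only on $\A$ and $\B$.

Both $\T_0$ and $\T_0^\top$ fix every vector of $\V$, so $\T_0$ maps
$\V^\perp$ into itself. A projection strictly shortens every vector that it
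moves, so $\|\T_0\x\|=\|\x\|$ only if $\x\in\V$. Hence the norm $q$ of $\T_0$
on the finite dimensional space $\V^\perp$ is less than one. In particular
$\I-\T_0$ is invertible on $\V^\perp$.

\emph{Directions orthogonal to $\V$.} For a unit vector $\w\in\V^\perp$,
inequality \eqref{e:tele} with $\bS=\T_0$ gives
\[
\|\T^m\w\|\le q^m+\|\T-\T_0\|\sum_{j=0}^{m-1}q^j=O(t).
\]

\emph{Directions in $\V$.} Let $\bu=\bu_i$ and $h=h_i$. For all $\bv\in\V$ we
have $\bv^\top\E\bu=\bv^\top\bH\bu=h\,\bv^\top\bu$. Thus $\E\bu-h\bu$ lies in
$\V^\perp$, and so it equals $(\I-\T_0)\z$ for some $\z$ that does not depend
on $m$. The shifted vector $\x=\bu+t\z$ satisfies
\[
(\T-e^{th}\I)\,\x=t\,\bigl(\E\bu-h\bu-(\I-\T_0)\z\bigr)+O(t^2)=O(t^2).
\]
Since $e^{th}\le1$, inequality \eqref{e:tele} with $\bS=e^{th}\I$ gives
$\|\T^m\x-e^h\x\|\le m\cdot O(t^2)=O(t)$. As $\x-\bu=O(t)$ and
$\|\T^m\|\le1$, we get $\T^m\bu=e^h\bu+O(t)$.

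Together the two cases give $\T^m=\sum_ie^{h_i}\bu_i\bu_i^\top+O(1/m)$.
\end{proof}

The two properties that \cite{WK} imports from Kato's theorem, called OP1 and
OP2 there, can now be read off. The range of $\A\odot\B$ is $\V$, and
$\A\odot\B=\bR\expm(\bR^\top\bH\bR)\bR^\top$ for the matrix $\bR$ with columns
$\bu_1,\dots,\bu_k$.

\section{Deriving the Bayes Rules}\label{s:bayes}

\subsection{The Conventional Rule}

Given a prior $(P(M_i))$ and a likelihood $(P(y|M_i))$, the conventional
problem is to minimize
\[
\sum_i p_i\log\frac{p_i}{P(M_i)}-\sum_i p_i\log P(y|M_i)
\]
over probability vectors $(p_i)$. With $g_i=P(M_i)P(y|M_i)$, the following
form of Gibbs' inequality shows that the minimum is $-\log P(y)$ and that only
the Bayes posterior attains it. A term $p\log(p/g)$ is read as $0$ if $p=0$,
and as $+\infty$ if $p>0=g$.

\begin{theorem}\label{t:conv}
Let $(g_i)$ be a non-negative vector with sum $Z>0$. Every probability vector
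$(p_i)$ satisfies
\[
\sum_i p_i\log\frac{p_i}{g_i}\ge-\log Z ,
\]
with equality iff $p_i=g_i/Z$ for all $i$.
\end{theorem}

\begin{proof}
For $p,\gamma\ge0$ we have $p\log(p/\gamma)\ge p-\gamma$, with equality iff
$p=\gamma$. When both numbers are positive this is $\log s\le s-1$ at
$s=\gamma/p$, and otherwise it is immediate. Take $p=p_i$ and $\gamma=g_i/Z$,
and sum over $i$. The right-hand sides add up to zero.
\end{proof}

\subsection{The Generalized Rule}

The generalized probability of the data is
$\D(\y):=\tr\bigl(\D(\MS)\odot\D(\y|\MS)\bigr)$. We now prove the theorem of
Warmuth and Kuzmin. Its statement includes the degenerate case $\D(\y)=0$, in
which there is no posterior.

\begin{theorem}\label{t:gen}
For every density matrix $\D(\MS)$ and every symmetric positive semidefinite
matrix $\D(\y|\MS)$ of the same size,
\[
-\log\D(\y)=\inf_{\W\text{ density matrix}}\;
\Bigl(\Delta(\W,\D(\MS))-\tr(\W\logm\D(\y|\MS))\Bigr).
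\]
If $\D(\y)>0$, then the infimum is attained at
\[
\W^*=\frac{\D(\MS)\odot\D(\y|\MS)}{\D(\y)}
\]
and nowhere else.
\end{theorem}

\begin{proof}
Use the notation of Section~\ref{s:odot} with $\A=\D(\MS)$ and
$\B=\D(\y|\MS)$, and call the objective $F(\W)$. By Theorem~\ref{t:odot},
$\D(\y)=\sum_ie^{h_i}$. By \eqref{e:trlog}, $F(\W)=+\infty$ unless
$\range(\W)\subseteq\V$. If $\V=\{\zero\}$, then both sides of the claimed
equation are $+\infty$. Otherwise $\D(\y)>0$, and $\W^*$ is a density matrix
with range $\V$.

Let $\W$ be any density matrix with $\range(\W)\subseteq\V$. Write
$\W=\sum_j\omega_j\,\w_j\w_j^\top$ in an orthonormal basis $\w_1,\dots,\w_k$ of
$\V$, and put $c_{ij}=\bu_i^\top\w_j$. The matrix $(c_{ij})$ is orthogonal, so
every row and every column of $(c_{ij}^2)$ sums to one. Also
$\w_j^\top\bH\w_j=\sum_ic_{ij}^2h_i$ by \eqref{e:basis}. Hence
\[
F(\W)=\sum_j\omega_j\bigl(\log\omega_j-\w_j^\top\bH\w_j\bigr)
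=\sum_{i,j}c_{ij}^2\omega_j\,\log\frac{c_{ij}^2\,\omega_j}{c_{ij}^2\,e^{h_i}} .
\]
The numerators form a probability vector indexed by the pairs $(i,j)$, and
the denominators sum to $\D(\y)$. By Theorem~\ref{t:conv},
$F(\W)\ge-\log\D(\y)$, with equality iff
\[
0=c_{ij}\Bigl(\omega_j-\frac{e^{h_i}}{\D(\y)}\Bigr)
=\bu_i^\top(\W-\W^*)\,\w_j\qquad\text{for all }i,j .
\]
The matrix $\W-\W^*$ is symmetric with range in $\V$, and both $(\bu_i)$ and
$(\w_j)$ are bases of $\V$. So this condition says exactly that $\W=\W^*$.
\end{proof}

\section{Conclusions}

The generalized Bayes rule, zero eigenvalues included, follows from the
spectral theorem, a first order Taylor expansion, a telescoping sum and
$\log s\le s-1$. The directions orthogonal to the common range die out at a
geometric rate. Within the common range, a shift of order $1/m$ makes the
errors small enough to add up, and the minimization is a conventional one
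over pairs of eigenvectors.

The argument never uses the eigenvectors of $\A^{1/m}\B^{1/m}$ itself, nor
its similarity to a symmetric matrix. It therefore also evaluates
$\lim_m(\A_1^{1/m}\cdots\A_r^{1/m})^m$ for any number of factors, as needed
for a prior followed by several likelihoods. One takes
$\V=\bigcap_l\range(\A_l)$, $\bH=\sum_l\logm^+\!\A_l$ and
$\T_0=\bP_{\A_1}\cdots\bP_{\A_r}$, and lets $\E$ be the coefficient of $t$ in
the product. Finite dimension, on the other hand, is used in an essential
way, both in \eqref{e:taylor} and for $q<1$. The proof does not give Kato's
theorem for unbounded operators.

\end{document}
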